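\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Sharp dimension reduction for multivariate sensitivity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the generalized Sobol indices of a vector output can be reproduced after reducing this output to $r$ coordinates, by a linear or nonlinear map. We obtain sharp rates, such as $r^{-5/2}$ for first-order indices, and the exact worst-case error in total variation.

\medskip
\noindent{\bf R\'esum\'e. R\'eduction de dimension optimale pour les indices de sensibilit\'e multivari\'es.}
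Nous d\'eterminons avec quelle pr\'ecision les indices de Sobol g\'en\'eralis\'es d'une sortie vectorielle peuvent \^etre reproduits apr\`es r\'eduction de cette sortie \`a $r$ coordonn\'ees, par une application lin\'eaire ou non. Nous obtenons des vitesses optimales, dont $r^{-5/2}$ pour les indices du premier ordre, ainsi que la valeur exacte de l'erreur maximale en variation totale.
\end{abstract}

\section{Introduction}

Simulation codes often return a long vector, such as a time series or a discretized field. When the inputs of the code are uncertain, one wishes to know which of them drive the fluctuations of this vector. A common practice is to compress the output to a few coordinates and to carry out the sensitivity analysis on these \cite{CMW,LMM,SRM}.

For independent inputs and a scalar output, the usual tool is the family of Sobol indices \cite{Sobol}. Gamboa, Janon, Klein and Lagnoux \cite{GJKL13,GJKL14} extended it to outputs in $\R^k$. They considered the ratios $\Tr(MC_\bu)/\Tr(M\Sigma)$, where $\Sigma$ is the covariance matrix of the output and $C_\bu$ is the part of it explained by the inputs in $\bu$, and they showed that invariance under isometries singles out $M=\Id_k$. On the other hand, a positive semidefinite $M$ of rank $r$ gives the indices of an output with only $r$ coordinates. This raises a question which does not seem to have been asked: \emph{how many coordinates are needed to reproduce the canonical indices?} It is enough to keep most of the variance, but this may take almost $k$ coordinates.

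The closest results belong to the theory of semidefinite rank reduction. By theorems of Barvinok \cite{Barvinok} and Pataki \cite{Pataki}, the values of $m$ linear forms at a positive semidefinite matrix are also taken at one whose rank $r$ satisfies $r(r+1)/2\le m$. For positive forms and $r$ at least of order $\log m$, a Gaussian projection gives a relative error of order $\sqrt{\log(m)/r}$ \cite{SYZ}. For forms of rank one, Jain \cite{Jain} recently improved this to the optimal order $\sqrt{\log(2+m/r^2)/r}$, and so settled the Larsen--Nelson conjecture. When $m\gg r^2$, these bounds decay no faster than $r^{-1/2}$, and they deteriorate as the number of indices grows.

In this note we show that Sobol indices can be reproduced much more accurately, and we find the best possible errors. In the worst case over all output dimensions $k$, the optimal reduction to $r$ coordinates has error
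\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
of order $r^{-5/2}$ & for first-order and interaction indices,\\
of order $\min\{r^{-1/2},\,r^{-3/2}\sqrt{\log(1+\nu/r^2)}\}$ & for total indices, in mean dimension $\nu$,\\
of order $\min\{r^{-1/2},\,r^{-3/2}\sqrt p\}$ & for all the closed indices of $p$ inputs,\\
exactly $(r/2)^{r/2}e^{-r/2}/\Gamma(1+r/2)$ & in total variation.
\end{tabular}
\end{center}
The lower bound in the third line is proved for $r$ at most polynomial in $p$. The other lines hold for all $r$ and $\nu$, with no restriction on the number of inputs. The upper bounds are attained by linear maps, whereas the lower bounds apply to all measurable maps.

\section{Definitions and First Properties}

\subsection{Preliminaries}

A \emph{model} consists of independent inputs $X_1,\ldots,X_p$ and of an output $Y=f(X_1,\ldots,X_p)$ in $L^2(\Omega,\R^k)$ which is not almost surely constant. An input may be a random vector, since a Borel isomorphism turns it into a real variable without changing any index. We write the Hoeffding decomposition \cite{vdV} as $Y=\E Y+\sum_\bv f_\bv(X_\bv)$, where $\bv$ runs over the non-empty sets of inputs. Let $V_\bv$ be the covariance matrix of $f_\bv(X_\bv)$, so that $\Sigma=\sum_\bv V_\bv$ and $C_\bu=\sum_{\bv\subset\bu}V_\bv$. The \emph{pure}, \emph{closed} and \emph{total} indices are
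\[
s_\bv(f)=\frac{\Tr (V_\bv)}{\Tr(\Sigma)},\qquad S_\bu(f)=\sum_{\bv\subset\bu}s_\bv(f),\qquad T_i(f)=\sum_{\bv\ni i}s_\bv(f).
\]
Thus $S_\bu(f)$ is the index of \cite{GJKL13}, the $s_{\{i\}}(f)$ are the first-order indices, and $s(f)=(s_\bv(f))_\bv$ is a probability vector. The \emph{mean dimension} \cite{LiuOwen} is $\nu(f)=\sum_\bv|\bv|s_\bv(f)=\sum_iT_i(f)\in[1,p]$.

We call \emph{weight} a function $\bv\mapsto\phi(\bv)\in[0,1]$, and we set $\langle\phi\rangle_f=\sum_\bv\phi(\bv)s_\bv(f)$. All the indices above have this form. So has the Shapley effect of $X_i$, whose weight is ${\bf 1}_{i\in\bv}/|\bv|$ \cite{Owen}. For two models with the same inputs, the total variation distance is
\[
D(f,h)=\frac12\sum_\bv|s_\bv(f)-s_\bv(h)|=\sum_\bv\big(s_\bv(f)-s_\bv(h)\big)_+=\max_\phi|\langle\phi\rangle_f-\langle\phi\rangle_h|.
\]
The space $\mathrm{Sym}_d$ of symmetric $d\times d$ matrices carries the scalar product $\Tr(AB)$ and the associated norm $\|\cdot\|_F$. The letters $c,C$ denote positive universal constants.

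\subsection{Definition of the reduction errors}

An \emph{$r$-reduction} of $f$ is a measurable map $g:\R^k\to\R^r$ such that $g\circ f$ is again a model. For an integer $r\ge1$ and a real $\nu\ge1$, we define
\begin{align*}
e_{\rm pure}(r)&=\sup_f\ \inf_g\ \max_\bv|s_\bv(g\circ f)-s_\bv(f)|,\\
e_{\rm tot}(r,\nu)&=\sup_{\nu(f)\le\nu}\ \inf_g\ \max_i|T_i(g\circ f)-T_i(f)|,\\
e_{\rm cl}(r,p)&=\sup_{f\text{ with $p$ inputs}}\ \inf_g\ \max_\bu|S_\bu(g\circ f)-S_\bu(f)|,\\
e_{\rm TV}(r)&=\sup_f\ \inf_g\ D(f,g\circ f).
\end{align*}
The infima are over $r$-reductions. In the suprema $k$ is free, and so is $p$ except in the third line. Since $g$ may depend on the model, these quantities describe what $r$ coordinates can express. They do not measure the cost of estimating the indices.

\subsection{The case of a linear reduction}

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item If $L$ is a linear reduction and $M=L^tL$, then $s_\bv(Lf)=\Tr(MV_\bv)/\Tr(M\Sigma)$.
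\item If the matrices $V_\bv$ commute, some linear $1$-reduction preserves all the indices.
\item For every $r$, the projection on the first $r$ principal components can change a first-order index by an amount arbitrarily close to $1$, even when the $V_\bv$ commute.
\end{enumerate}
\end{lemma}

\emph{Proof:} For (i), the Hoeffding components of $Lf$ are the $Lf_\bv$. For (ii), let $x$ be the sum of the vectors of a common orthonormal eigenbasis; then $x^tV_\bv x=\Tr(V_\bv)$ for all $\bv$. For (iii), take $Y=(2X_1,X_2)$, with $X_1$ and $X_2$ standard Gaussian in $\R^r$ and $\R^{k-r}$. The index of $X_1$ is $4r/(k+3r)$ before the projection and $1$ after it. \qed

\medskip
By (i), linear $r$-reductions yield exactly the $M$-sensitivity measures of \cite{GJKL13} with $M$ positive semidefinite of rank at most $r$. By (ii), any unavoidable error comes from the noncommutativity of the $V_\bv$. By (iii), keeping the largest possible variance gives no guarantee.

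\section{A few linear coordinates are enough}

We use the matrix walk of Jain \cite[Proposition 3.1]{Jain}, itself modelled on the edge-walk of Lovett and Meka \cite{LM}. We need to confine it to a prescribed subspace and to allow unequal barriers, so we give the argument in this form.

\begin{lemma}\label{l:walk}
Let $\mathcal E$ be a subspace of $\mathrm{Sym}_d$ of codimension at most $d^2/16$. For $j=1,\ldots,m$, let $B_j\in\mathrm{Sym}_d$, $b_j>0$ and $\sigma_j\ge0$ be such that $|\Tr(B_jH)|\le\sigma_j\|H\|_F$ for all $H\in\mathcal E$. Suppose that
\begin{equation}\label{e:entropy}
\sum_{j:\,\sigma_j>0}\exp\Big(-\frac{d\,b_j^2}{32\,\sigma_j^2}\Big)\le\frac{d^2}{16}.
\end{equation}
Then there exists $H\in\mathcal E$, with spectrum in $[-1,1]$, such that $\mathrm{rank}(\Id_d+H)\le6d/7$ and $|\Tr(B_jH)|\le b_j$ for all $j$.
\end{lemma}

\emph{Proof:} We build a process $(H_t)$ with $H_0=0$. Let $F_t$ be the sum of the eigenspaces of $H_t$ for the eigenvalues in $(-1,1)$, and set
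\[
J_t=\{j:|\Tr(B_jH_t)|=b_j\},\qquad
\mathcal E_t=\{A\in\mathcal E:\ A=0\text{ on }F_t^\perp,\ \Tr(B_jA)=0\text{ for }j\in J_t\}.
\]
The increments of $H_t$ are those of a standard Brownian motion of $\mathcal E_t$, until a further eigenvalue reaches $\pm1$ or a further index enters $J_t$. We then restart with the new subspace. An eigenvalue equal to $\pm1$ keeps its eigenvectors and an index in $J_t$ stays there, so there are at most $d+m$ restarts and $\mathcal E_t$ decreases. Thus $H_t=\int_0^t\Pi_s\,dW_s$, where $W$ is a standard Brownian motion of $\mathrm{Sym}_d$ and $\Pi_s$ is the orthogonal projection on $\mathcal E_s$. At all times $H_t$ belongs to $\mathcal E$, has spectrum in $[-1,1]$ and satisfies $|\Tr(B_jH_t)|\le b_j$.

Fix $t=16/d$. The It\^o isometry gives
\[
d\ge\E\|H_t\|_F^2=\E\int_0^t\dim\mathcal E_s\,ds\ge t\,\E\dim\mathcal E_t,
\]
so $\E\dim\mathcal E_t\le d^2/16$. The continuous martingale $\Tr(B_jH_s)$ has quadratic variation at most $\sigma_j^2t$ at time $t$. By the exponential martingale inequality, $\mathbb P(j\in J_t)\le2\exp(-b_j^2/(2\sigma_j^2t))$, and \eqref{e:entropy} gives $\E|J_t|\le d^2/8$. Counting linear conditions, we have
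\[
\dim\mathcal E_t\ge\tfrac12(\dim F_t)^2-d^2/16-|J_t|.
\]
Hence $\E(\dim F_t)^2\le d^2/2$, and for some outcome at least $(1-1/\sqrt2)d>2d/7$ eigenvalues of $H_t$ are equal to $\pm1$. One of the matrices $H_t$ and $-H_t$ then has the eigenvalue $-1$ with multiplicity at least $d/7$. \qed

\medskip
For arbitrary forms of norm one, the $\sigma_j$ are of order $1$ and the barriers are at least of order $d^{-1/2}$. Sensitivity indices, however, are all built on the same positive decomposition $\Sigma=\sum V_\bv$. We will see that this provides one subspace on which \emph{all} the $\sigma_j$ are $O(1/d)$. It is obtained by discarding the leading eigenvectors of a quadratic form, a device familiar in discrepancy theory (see for instance \cite{LRR}).

\begin{proposition}\label{p:general}
Let $f$ be a model and $r\ge1$. For $j=1,2,3$, let $\Phi_j$ be a finite family of weights, and let $w_j\ge1$ satisfy $\sum_{\phi\in\Phi_j}\langle\phi^2\rangle_f\le w_j$. Then there is a linear $r$-reduction $L$ such that $D(f,Lf)\le Cr^{-1/2}$ and
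\[
\max_{\phi\in\Phi_j}|\langle\phi\rangle_{Lf}-\langle\phi\rangle_f|\le C\,r^{-3/2}\sqrt{\log(1+w_j/r^2)},\qquad j=1,2,3.
\]
\end{proposition}

\emph{Proof:} If $r\le10$, any linear reduction will do when $C$ is large. Assume that $r\ge11$. We first describe one step, for a model with output dimension $d\ge12$. We rescale so that $\Tr(\Sigma)=1$, and we omit the sets $\bv$ with $V_\bv=0$. Consider the quadratic form
\[
Q(H)=\sum_\bv\frac{\Tr(V_\bv H)^2}{\Tr(V_\bv)},\qquad H\in\mathrm{Sym}_d.
\]
Its trace is $\sum_\bv\|V_\bv\|_F^2/\Tr(V_\bv)$. This is at most $1$, because $\|V_\bv\|_F\le\Tr(V_\bv)$ for a positive semidefinite matrix. So at most $d^2/32$ eigenvalues of $Q$ exceed $32/d^2$. For a weight $\phi$, put $B_\phi=\sum_\bv\phi(\bv)V_\bv$. Let $\mathcal E$ be the space of matrices $H$ which are orthogonal to the eigenvectors of $Q$ with eigenvalue above $32/d^2$, and which satisfy
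\begin{equation}\label{e:exact}
\Tr(\Sigma H)=0,\qquad\sum_{\phi\in\Phi_j}\Tr(B_{\phi^2}H)=0\quad(j=1,2,3).
\end{equation}
Its codimension is at most $d^2/32+4\le d^2/16$. Write $x_\phi=\langle\phi^2\rangle_f\in[0,1]$. By the Cauchy--Schwarz inequality,
\[
\Tr(B_\phi H)^2\le x_\phi\,Q(H)\le\frac{32\,x_\phi}{d^2}\|H\|_F^2,\qquad H\in\mathcal E.
\]
For $\phi\in\Phi_j$ we therefore take
\[
\sigma_\phi^2=32\,x_\phi/d^2,\qquad b_\phi=32\,d^{-3/2}\sqrt{\log(1+48w_j/d^2)}.
\]
If $x_\phi>0$, then $1/x_\phi\ge1$, and Bernoulli's inequality gives
\[
\exp\Big(-\frac{d\,b_\phi^2}{32\,\sigma_\phi^2}\Big)=\Big(1+\frac{48w_j}{d^2}\Big)^{-1/x_\phi}\le\frac{d^2x_\phi}{48w_j}.
\]
Each of the three families contributes at most $d^2/48$ to the sum in \eqref{e:entropy}, so Lemma \ref{l:walk} provides a matrix $H$. Write $\Id_d+H=L^tL$, where $L$ has $\lfloor6d/7\rfloor$ rows. By \eqref{e:exact}, $\Tr(L^tL\Sigma)=1$. Hence $L$ is a reduction, and $s_\bv(Lf)-s_\bv(f)=\Tr(V_\bv H)$. It follows that
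\[
|\langle\phi\rangle_{Lf}-\langle\phi\rangle_f|\le b_\phi,\qquad
2D(f,Lf)\le Q(H)^{1/2}\le(32/d)^{1/2},
\]
where we used $\|H\|_F^2\le d$. Again by \eqref{e:exact}, the three sums $\sum_{\phi\in\Phi_j}\langle\phi^2\rangle$ are unchanged. So $Lf$ satisfies the hypothesis with the same $w_j$.

We repeat this step as long as the dimension exceeds $r$, and add zero coordinates at the end if needed. Read backwards, the dimensions at which the step is used are at least $r,\ (7/6)r,\ (7/6)^2r,\ldots$ The errors are therefore dominated by geometric series. We conclude with $\log(1+48x)\le48\log(1+x)$. \qed

\begin{proposition}\label{p:upper}
For every model $f$ and every $r\ge1$, there is a single linear $r$-reduction which changes:
\begin{enumerate}
\item every pure index and every Shapley effect by at most $Cr^{-5/2}$;
\item every total index by at most $C\min\{r^{-1/2},\,r^{-3/2}\sqrt{\log(1+\nu(f)/r^2)}\}$;
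\item every closed index by at most $C\min\{r^{-1/2},\,r^{-3/2}\sqrt p\}$.
\end{enumerate}
\end{proposition}

\emph{Proof:} Apply Proposition \ref{p:general} to these three families. At a set $\bv$, the sums of the squared weights are $1+1/|\bv|$, $|\bv|$ and $2^{p-|\bv|}$ respectively. We may thus take $w_1=2$, $w_2=\nu(f)$ and $w_3=2^p$. The terms $r^{-1/2}$ come from the bound on $D$. \qed

\medskip
In particular, $O(\varepsilon^{-2/5})$ linear coordinates reproduce each of the $2^p-1$ pure indices within $\varepsilon$, whatever $p$ and $k$ may be. For the total indices, $O(\nu(f)^{1/5}\varepsilon^{-2/5})$ coordinates are enough. The next section shows that the three rates cannot be improved, even by nonlinear maps.

\section{No reduction does better}

We use two classical facts \cite[Chapters 9 and 11]{OD}. First, a polynomial $P$ of degree at most $m$, in independent signs or in independent standard Gaussian variables, satisfies $\|P\|_4\le3^{m/2}\|P\|_2$. By H\"older's inequality, this implies
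\begin{equation}\label{e:hyper}
\|P\|_1\ge3^{-m}\|P\|_2.
\end{equation}
Second, let $W$ and $W'$ be jointly Gaussian standard vectors with cross-covariance $\rho\,\Id$. Mehler's formula states that $\E(h(W)|W')=\rho^nh(W')$ for every product $h$ of Hermite polynomials of total degree $n$.

Set $K=2^{13}$, and let $N$ be the power of two such that $3Kr^2\le N<6Kr^2$. The next lemma is a standard sampling argument. Its second part rests on a crude real version of the sparsification of the uniform quantum measurement by Aubrun and Lancien \cite{AL}.

\begin{lemma}\label{l:frame}
\begin{enumerate}
\item For every $n\ge1$, there are $z_1,\ldots,z_{Kn}\in\{-1,1\}^n$ such that $\frac1{Kn}\sum_j|z_j^tx|\ge\|x\|_2/18$ for all $x\in\R^n$.
\item There are unit vectors $\theta_1,\ldots,\theta_N$ spanning $\R^{2r}$ such that, for every nonzero positive semidefinite $M$ of rank at most $r$, the vector $\delta(M)$ defined by
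\[
\delta_a(M)=\frac{\theta_a^tM\theta_a}{\sum_b\theta_b^tM\theta_b}-\frac1N,\qquad a=1,\ldots,N,
\]
satisfies $\|\delta(M)\|_1\ge1/(36\sqrt r)$.
\end{enumerate}
\end{lemma}

\emph{Proof:} Let $\mathcal H$ be an $n$-dimensional space of square integrable functions on a probability space, on which $\|h\|_1\ge\|h\|_2/9$. Draw $m\ge Kn$ independent points $z_j$ and independent signs $\xi_j$. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} give
\[
\E\sup_{\|h\|_2\le1}\Big|\frac1m\sum_j|h(z_j)|-\|h\|_1\Big|\le4\,\E\sup_{\|h\|_2\le1}\Big|\frac1m\sum_j\xi_jh(z_j)\Big|\le4\sqrt{\frac nm}<\frac1{18}.
\]
The second inequality follows by expanding $h$ in an orthonormal basis. So for some choice of the points,
\begin{equation}\label{e:sample}
\frac1m\sum_j|h(z_j)|\ge\frac{\|h\|_2}{18}\qquad\text{for all }h\in\mathcal H.
\end{equation}
By \eqref{e:hyper}, this applies to the linear forms on $\{-1,1\}^n$, which proves (i).

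For (ii), let $k=2r$, and let $\mathcal H$ consist of the functions $h(\theta)=\theta^t\Delta\theta$, $\Delta\in\mathrm{Sym}_k$, on the unit sphere with its uniform law. Its dimension is at most $3r^2$. For a standard Gaussian vector $G$ we have
\[
\E|G^t\Delta G|=k\|h\|_1,\qquad k(k+2)\|h\|_2^2=\E(G^t\Delta G)^2\ge2\|\Delta\|_F^2.
\]
Thus \eqref{e:hyper} gives $\|h\|_1\ge\|h\|_2/9$, and \eqref{e:sample} holds for some points $\theta_1,\ldots,\theta_N$. They span $\R^k$, since no nonzero quadratic form vanishes on all of them. Rescale $M$ so that $\sum_b\theta_b^tM\theta_b=N$. Then $\delta_a(M)=\theta_a^t\Delta\theta_a/N$ with $\Delta=M-\Id_k$. This matrix has at least $r$ eigenvalues equal to $-1$, so
\[
\|\delta(M)\|_1\ge\frac1{18}\sqrt{\frac{2r}{k(k+2)}}\ge\frac1{36\sqrt r},
\]
as claimed. \qed

\medskip
We now turn these vectors into models. Let $\bv_1,\ldots,\bv_N$ be non-empty subsets, not necessarily distinct, of a finite set $\mathcal I$ with $0\notin\mathcal I$. The inputs are labelled by $\{0\}\cup\mathcal I$. For $i\in\mathcal I$, the input $X_i=(U_{i,a})_{a\le N}$ is uniform on $[0,1)^N$. The input $X_0=(G'_a)_{a\le N}$ is standard Gaussian. Let $G_a$ be the image of $\sum_{i\in\bv_a}U_{i,a}\bmod1$ under the standard normal quantile function, and set
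\begin{equation}\label{e:model}
Y=f(X)=\sum_{a=1}^N(G_a+G'_a)\,\theta_a\in\R^{2r}.
\end{equation}
The role of $X_0$ is to detect any nonlinearity in the reduction.

\begin{lemma}\label{l:linear}
The model \eqref{e:model} satisfies $\nu(f)\le\max_a|\bv_a|$. Let $g$ be an $r$-reduction which changes $s_{\{0\}}$ or $T_0$ by at most $\varepsilon<1/4$. Then there is $\delta\in\R^N$ with $\|\delta\|_1\ge1/(36\sqrt r)$ such that
\begin{equation}\label{e:test}
\Big|\sum_a\phi(\bv_a)\,\delta_a\Big|\le10\,\varepsilon
\end{equation}
for every weight $\phi$ satisfying $|\langle\phi\rangle_{g\circ f}-\langle\phi\rangle_f|\le\varepsilon$.
\end{lemma}

\emph{Proof:} The $2N$ variables $G_a,G'_a$ are independent and standard Gaussian. Attach the set $\bv_a$ to $G_a$, and the set $\{0\}$ to $G'_a$. Given $X_\bu$, the variables whose set is contained in $\bu$ are known, and the others remain independent and standard Gaussian. Consider a nonconstant product of Hermite polynomials in $(G,G')$, and let $\bv$ be the union of the sets attached to the variables occurring in it. Its conditional expectation given $X_\bu$ is itself if $\bv\subset\bu$, and zero otherwise. It is therefore a Hoeffding component of index $\bv$.

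In particular $s_{\{0\}}(f)=T_0(f)=1/2$, and each $a$ contributes $1/(2N)$ to $s_{\bv_a}(f)$. This gives the bound on $\nu(f)$. In the same way, every linear reduction $L$ satisfies
\begin{equation}\label{e:lin}
\langle\phi\rangle_{Lf}-\langle\phi\rangle_f=\frac12\sum_a\phi(\bv_a)\,\delta_a(L^tL).
\end{equation}

Expand $g(Y)$ on the products of Hermite polynomials. For $n\ge1$, let $\eta_n$ be the share of $\E\|g(Y)-\E g(Y)\|_2^2$ carried by the degree $n$, and put $\eta=1-\eta_1$. Since $g(Y)$ is a function of the standard Gaussian vector $(G+G')/\sqrt2$, Mehler's formula gives
\[
s_{\{0\}}(g\circ f)=S_{\mathcal I}(g\circ f)=\sum_{n\ge1}2^{-n}\eta_n\le\frac12-\frac\eta4.
\]
As $T_0=1-S_{\mathcal I}$, either hypothesis yields $\eta\le4\varepsilon<1$.

We have $\E(G_a|Y)=\E(G'_a|Y)=\theta_a^t\Sigma^{-1}Y$. The part of degree one of $g(Y)$ is therefore $LY$, where $L$ is the $r\times2r$ matrix $\E(g(Y)Y^t)\Sigma^{-1}$. It is nonzero because $\eta<1$. The products of Hermite polynomials are orthogonal and each is a Hoeffding component, so $s(g\circ f)=(1-\eta)s(Lf)+\eta s'$ for some probability vector $s'$. Hence $D(g\circ f,Lf)\le4\varepsilon$, and the left-hand side of \eqref{e:lin} is at most $5\varepsilon$ in absolute value. We take $\delta=\delta(L^tL)$ and apply Lemma \ref{l:frame}(ii). \qed

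\medskip
Three choices of the sets $\bv_a$ now give the converse of Proposition \ref{p:upper}. We write $A\asymp B$ for $cB\le A\le CB$.

\begin{proposition}\label{p:sharp}
\begin{enumerate}
\item For all $r\ge1$, we have $e_{\rm pure}(r)\asymp r^{-5/2}$. The lower bound already holds for the first-order indices of an additive model.
\item For all $r\ge1$ and $\nu\ge1$,
\[
e_{\rm tot}(r,\nu)\asymp\min\Big\{r^{-1/2},\ r^{-3/2}\sqrt{\log(1+\nu/r^2)}\Big\}.
\]
\item For every $\tau>0$ there are $c_\tau>0$ and $p_\tau$ such that, for $p\ge p_\tau$ and $r\le p^\tau$,
\[
c_\tau\min\{r^{-1/2},\,r^{-3/2}\sqrt p\}\le e_{\rm cl}(r,p)\le C\min\{r^{-1/2},\,r^{-3/2}\sqrt p\}.
\]
\end{enumerate}
\end{proposition}

\emph{Proof:} The upper bounds are given by Proposition \ref{p:upper}. For each lower bound, let $\varepsilon$ be the error of an $r$-reduction of \eqref{e:model} on the family of indices considered. All the rates are at most $1$, so we may assume that $\varepsilon<1/4$. Each family contains $s_{\{0\}}$ or $T_0$, so Lemma \ref{l:linear} provides a vector $\delta$. Recall that $N\asymp r^2$.

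Point (i): take $\mathcal I=\{1,\ldots,N\}$ and $\bv_a=\{a\}$. The model is additive, and \eqref{e:test} gives $10\varepsilon\ge\|\delta\|_\infty\ge\|\delta\|_1/N\ge cr^{-5/2}$.

Point (ii): the same argument applies to the total indices of this additive model, which settles the case $\nu<K$. For larger $\nu$, let $n$ and $\ell$ be powers of two with $n\ell\le N$. Split $\{1,\ldots,N\}$ into $N/(n\ell)$ groups, and each group into $\ell$ blocks of size $n$. Take the vectors $z_j$ of Lemma \ref{l:frame}(i). The set $\mathcal I$ has one element $i$ for each choice of a group, of $j\le Kn$ and of $\xi\in\{-1,1\}^\ell$. We put $i$ in $\bv_a$ when $a$ belongs to this group and the concatenated vector $(\xi_1z_j,\ldots,\xi_\ell z_j)$ equals $+1$ at the position $a$. Then $|\bv_a|=Kn2^{\ell-1}$ for every $a$.

Fix a group, and let $\delta^1,\ldots,\delta^\ell$ be the restrictions of $\delta$ to its blocks. Apply \eqref{e:test} to the total indices of the two inputs labelled by $(j,\xi)$ and $(j,-\xi)$, take the difference, and optimize over $\xi$. This gives $\sum_{\beta\le\ell}|z_j^t\delta^\beta|\le20\varepsilon$ for every $j$. Averaging over $j$, we get
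\[
20\varepsilon\ge\frac1{18}\sum_\beta\|\delta^\beta\|_2\ge\frac1{18\sqrt n}\sum_\beta\|\delta^\beta\|_1.
\]
Averaging over the groups, we get
\[
20\varepsilon\ge\frac{\ell\sqrt n}{18N}\|\delta\|_1\ge c\,\ell\sqrt n\;r^{-5/2}.
\]
If $K\le\nu\le KN$, take $\ell=1$, and for $n$ the largest power of two not exceeding $\nu/K$. Then $\nu(f)\le\nu$ and $\varepsilon\ge c\sqrt\nu\,r^{-5/2}$, which suffices because $\log(1+x)\le x$. If $\nu>KN$, take for $\ell$ the largest power of two not exceeding $\min\{N,1+\log_2(\nu/(KN))\}$, and $n=N/\ell$. Again $\nu(f)\le\nu$, and now $\varepsilon\ge c\sqrt\ell\,r^{-3/2}$. This suffices because $\ell\ge c\min\{r^2,\log(1+\nu/r^2)\}$.

Point (iii): fix an integer $m>2\tau+1$, and let $n=\lfloor(p-1)/m\rfloor$. For $p$ large enough, $n\ge p/(2m)$ and $N\le n^{m-1}$. We can then choose an injection $a\mapsto(i_1(a),\ldots,i_m(a))$ into $\{1,\ldots,n\}^m$ such that each fibre of $i_1$ has at most $\lceil N/n\rceil$ elements. Let $\mathcal I$ be a set of cardinality $p-1$ containing $\{1,\ldots,m\}\times\{1,\ldots,n\}$, and put $\bv_a=\{(j,i_j(a)):j\le m\}$. By \eqref{e:test} for the closed indices, the multilinear form
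\[
P(x^1,\ldots,x^m)=\sum_a\delta_a\prod_{j=1}^mx^j_{i_j(a)}
\]
is bounded by $10\varepsilon$ on $(\{0,1\}^n)^m$. A sign vector is the difference of two vectors of $\{0,1\}^n$, so $P$ is bounded by $10\cdot2^m\varepsilon$ on $(\{-1,1\}^n)^m$. Draw the sign vectors $x^2,\ldots,x^m$ at random and choose $x^1$ optimally. Applying \eqref{e:hyper} to the coefficient of each $x^1_i$, we obtain
\[
10\cdot2^m\varepsilon\ge3^{1-m}\sum_{i=1}^n\Big(\sum_{a:\,i_1(a)=i}\delta_a^2\Big)^{1/2}\ge\frac{3^{1-m}\|\delta\|_1}{\sqrt{\lceil N/n\rceil}}.
\]
Since $\lceil N/n\rceil\le Cm\max\{1,r^2/p\}$, the result follows. \qed

\medskip
Some restriction on $r$ is necessary in (iii): by \cite{Barvinok,Pataki}, $e_{\rm cl}(r,p)=0$ as soon as $(r+1)(r+2)/2\ge2^p$. We have not determined the order of $e_{\rm cl}(r,p)$ between the polynomial range and this threshold.

\section{Exact value of $e_{\rm TV}(r)$}

When all weights are considered at once, the worst-case error can be computed exactly. Let $Z$ have the law of $\chi^2_r/r$, and set
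\[
\alpha=\frac r2,\qquad\kappa_r=\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha+1)}.
\]
We will use a Gaussian projection. The difficulty is that the denominator $\Tr(M\Sigma)$ is then random. We bias the law of the projection by this denominator, as is done in rank one for the Scrooge ensemble of quantum information theory \cite{JRW}. The following inequality ensures that nothing is lost in doing so.

\begin{lemma}\label{l:gamma}
We have $\E(Z-1)_+=\E(1-Z)_+=\kappa_r$. Moreover, let $Z,Z_1,\ldots,Z_n$ be independent with the same law, and let $q_1,\ldots,q_n\ge0$ have sum $1$. Then
\[
\E\Big(Z-\sum_jq_jZ_j\Big)_+\le\kappa_r\Big(1+\sum_jq_j^2\Big).
\]
\end{lemma}

\emph{Proof:} The density $\gamma(t)=\alpha^\alpha t^{\alpha-1}e^{-\alpha t}/\Gamma(\alpha)$ of $Z$ satisfies $(t\gamma(t))'=\alpha(1-t)\gamma(t)$. This gives the first assertion, as well as $t\gamma(t)\le\gamma(1)=\alpha\kappa_r$ for all $t>0$. The function $\Psi(x)=\E(Z-x)_+$ has second derivative $\gamma$. For $x\ge0$ and $t>0$ between $x$ and $1$, we have $|x-t|/t\le|x-1|$. Therefore
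\[
\Psi(x)-\Psi(1)-\Psi'(1)(x-1)=\int_1^x(x-t)\gamma(t)\,dt\le\alpha\kappa_r(x-1)^2.
\]
It remains to take expectations at $x=\sum_jq_jZ_j$, which has mean $1$ and variance $\sum_jq_j^2/\alpha$. \qed

\begin{proposition}\label{p:tv}
For every $r\ge1$, we have $e_{\rm TV}(r)=\kappa_r$. More precisely:
\begin{enumerate}
\item every model has a linear $r$-reduction $L$ with $D(f,Lf)\le\kappa_r$;
\item for every $\varepsilon>0$, there is a linear model with Gaussian inputs such that $D(f,g\circ f)\ge\kappa_r-\varepsilon$ for all $r$-reductions $g$.
\end{enumerate}
\end{proposition}

\emph{Proof:} Point (i): if $\Sigma$ has rank one, the projection on its range preserves all the indices. We assume that it has rank at least two, and that $\Tr(\Sigma)=1$. Diagonalize each $V_\bv$ as $\sum_{a\in A_\bv}\mu_a\theta_a\theta_a^t$, with unit vectors $\theta_a$, coefficients $\mu_a\ge0$ and disjoint sets $A_\bv$. Put
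\[
\Delta_a=\theta_a\theta_a^t-\Sigma,\qquad x_a=\theta_a^t\Sigma\theta_a<1,\qquad y=\Tr(\Sigma^2).
\]
Then $\sum_a\mu_a=1$ and $\sum_a\mu_ax_a=y$. Let $L$ be an $r\times k$ matrix with independent $\mathcal N(0,1/r)$ entries, and let $M=L^tL$. The variable $\Tr(M\Sigma)$ is almost surely positive and has mean $1$. By Lemma \ref{l:basic}(i),
\begin{equation}\label{e:bias}
\Tr(M\Sigma)\,D(f,Lf)=\sum_\bv\big(\Tr(MV_\bv)-\Tr(V_\bv)\Tr(M\Sigma)\big)_+\le\sum_a\mu_a\big(\Tr(M\Delta_a)\big)_+.
\end{equation}
The form $\Delta_a$ is nonpositive on $\theta_a^\perp$ and equals $1-x_a>0$ at $\theta_a$. So it has exactly one positive eigenvalue $\lambda_a$, and $\lambda_a\ge1-x_a$. Its trace is zero, so the other eigenvalues can be written $-\lambda_aq_j$, with $q_j\ge0$ and $\sum_jq_j=1$. By rotation invariance, $\Tr(M\Delta_a)$ has the law of $\lambda_a(Z-\sum_jq_jZ_j)$. Lemma \ref{l:gamma} gives
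\[
\E\big(\Tr(M\Delta_a)\big)_+\le\kappa_r\frac{\|\Delta_a\|_F^2}{\lambda_a}\le\kappa_r\frac{1-2x_a+y}{1-x_a}=\kappa_r\Big(2-\frac{1-y}{1-x_a}\Big).
\]
By Jensen's inequality, $\sum_a\mu_a/(1-x_a)\ge1/(1-y)$. The right-hand side of \eqref{e:bias} thus has expectation at most $\kappa_r$. Hence $\E[\Tr(M\Sigma)(D(f,Lf)-\kappa_r)]\le0$, and some realization of $L$ is a reduction with $D(f,Lf)\le\kappa_r$.

Point (ii): fix $k>r$, and let $\theta_1,\theta_2,\ldots$ be the successive columns of independent Haar distributed orthogonal matrices of size $k$. We fix a realization for which their empirical law converges to the uniform law on the sphere. For $p$ a multiple of $k$, take standard Gaussian real inputs and
\[
Y=\sqrt{k/p}\,\sum_{i=1}^pX_i\theta_i.
\]
Then $Y$ is standard Gaussian in $\R^k$, and $s_{\{i\}}(f)=1/p$.

Let $g$ be an $r$-reduction, centered and normalized by $\E\|g(Y)\|_2^2=1$. Put $L=\E(g(Y)Y^t)$ and $M=L^tL$. This matrix has rank at most $r$ and, by Bessel's inequality, trace at most $1$. The component of $Y$ orthogonal to $\theta_i$ is independent of $(X_i,\theta_i^tY)$. So $\E(g(Y)|X_i)=\E(h_i(\theta_i^tY)|X_i)$, where $h_i(\theta_i^tY)=\E(g(Y)|\theta_i^tY)$. The function $h_i$ is centered, has norm at most $1$, and its Hermite coefficient of degree one is $L\theta_i$. The correlation of $\theta_i^tY$ and $X_i$ is $\sqrt{k/p}$, so Mehler's formula gives
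\[
s_{\{i\}}(g\circ f)\le\frac kp\,\theta_i^tM\theta_i+\frac{k^2}{p^2}.
\]
Consequently,
\[
D(f,g\circ f)\ge\sum_i\Big(\frac1p-s_{\{i\}}(g\circ f)\Big)_+\ge\frac1p\sum_{i=1}^p(1-k\,\theta_i^tM\theta_i)_+-\frac{k^2}p.
\]
The functions $\theta\mapsto(1-k\,\theta^tM\theta)_+$ are bounded and Lipschitz, uniformly in $M$. As $p\to\infty$, the right-hand side therefore converges, uniformly in $M$, to $\E(1-k\,\Theta^tM\Theta)_+$, where $\Theta$ is uniform on the sphere. This limit is a convex, symmetric and nonincreasing function of the $r$ leading eigenvalues of $M$. It is thus at least
\[
\E\Big(1-\frac kr\sum_{j=1}^r\Theta_j^2\Big)_+,
\]
which tends to $\E(1-Z)_+=\kappa_r$ as $k\to\infty$. We conclude by choosing $k$, and then $p$, large enough. \qed

\medskip
The models in (ii) and their linear reductions are additive, so that $\max_\bu|S_\bu(Lf)-S_\bu(f)|=D(f,Lf)$ for them. In the notation $S^\bu(M;f)=\Tr(MC_\bu)/\Tr(M\Sigma)$ of \cite{GJKL13}, Proposition \ref{p:tv} therefore also gives
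\[
\sup_f\ \inf_M\ \max_\bu\big|S^\bu(M;f)-S^\bu(\Id_k;f)\big|=\kappa_r,
\]
where $M$ runs over the positive semidefinite matrices of rank at most $r$ with $\Tr(M\Sigma)>0$. The first values are $\kappa_1=\sqrt{2/(\pi e)}\approx0.484$ and $\kappa_2=1/e$, and $\kappa_r\sim(\pi r)^{-1/2}$ as $r\to\infty$.

\end{document}
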